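# Learning juntas without recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of learning a Boolean function of $k$ unknown variables out of $n$ from uniform random examples. Mossel, O'Donnell and Servedio showed that time roughly $n^{\frac{\omega}{\omega+1}k}$ suffices, where $\omega$ is the matrix multiplication exponent. We give a simpler algorithm and proof for their theorem. The algorithm computes one table of averages and solves one linear system. It uses no recursion, and its analysis uses no Fourier expansion. The structural property behind it comes down to the fact that an odd number of signs cannot sum to zero.

## 1 Introduction

### 1.1 Background and motivation

A learner is often shown many attributes of which only a few affect the label. The junta problem of Blum [2] and Blum and Langley [3] isolates this difficulty. An unknown Boolean function $f$ on $n$ bits depends on at most $k$ of them, and must be recovered from its values at uniformly random points. Trying every set of $k$ variables takes about $n^k$ steps.

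Mossel, O'Donnell and Servedio [7] were the first to reduce this exponent by a constant factor. They combined two methods with complementary weaknesses. A search for correlations is slow on functions such as parity, while linear algebra over $\mathbf F_2$ is slow on functions such as AND. The purpose of this paper is to give a direct explanation of why the two methods together handle every function.

### 1.2 Our results

We prove the main theorem of [7] in full: $k$-juntas can be learned exactly from uniform examples, with confidence $1-\delta$, in time $n^{\frac{\omega}{\omega+1}k}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$.

The idea is to choose between the two methods for each *monomial* of $f$, rather than for $f$ as a whole. Write $f$ as a polynomial over $\mathbf F_2$. We show that every variable of every long monomial is revealed by a correlation involving few variables. After one search for correlations, only $2^k$ candidates for the long monomials remain. One linear system then determines their coefficients along with those of all the short monomials.

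The proof in [7] shows instead that $f$ has either a nonzero Fourier coefficient of small positive degree or small $\mathbf F_2$-degree. It derives this from two structural theorems. A later note [11], crediting Bach and Hellerstein, records that an inequality of Siegenthaler [12] can replace both. The simplest proof we know of, in O'Donnell's book [9, Sections 6.2 and 6.4], takes this route. Ours is simpler than that proof in two ways.

- The dichotomy guarantees only one relevant variable. Both earlier proofs therefore need an outer procedure which restricts the variables found so far, simulates examples by rejection sampling, tests subfunctions for constancy, and starts again. We need neither the dichotomy nor this procedure.
- Both earlier proofs obtain the dichotomy by converting between the Fourier expansion and the $\mathbf F_2$-polynomial. We use only the latter. A single count (Fact 1) gives our structural theorem and also shows that the linear system has a unique solution.

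The two learning methods and the way their costs are balanced come from [7]. Fact 1 is classical and underlies Reed's decoding algorithm [10]. Using an odd count to rule out statistical independence is Siegenthaler's idea [12], and our Theorem 5 is a variable-by-variable form of his inequality. Our contribution is this local formulation and its use to learn $f$ without recursion. We do not improve the running time: G. Valiant [13] obtains roughly $n^{0.6k}$ by adding a faster correlation search to the framework of [7].

### 1.3 Organization

Section 2 fixes notation and proves the counting fact. Section 3 describes the two steps of the algorithm, and Section 4 completes the proof. Section 5, which is not needed for the main theorem, extends the argument to biased examples.

## 2 Preliminaries

An index $i\in[n]$ is *relevant* to $f:\{0,1\}^n\to\{0,1\}$ if flipping $x_i$ changes $f(x)$ for some $x$. Throughout, $R$ is the set of relevant indices and $f$ is a *$k$-junta*, meaning $|R|\le k$. The learner is given $1\le k\le n$ and $0<\delta<1$, and may draw independent examples $\langle x,f(x)\rangle$ with $x$ uniform. It *exactly learns* $f$ *with confidence* $1-\delta$ if it outputs a representation of $f$ with probability at least $1-\delta$.

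The notation $O^*(\cdot)$ hides a factor $\mathrm{poly}(2^k,n,\log(1/\delta))$. For real $0\le s\le k$, the number of subsets of $[n]$ of size at most $s$ is at most $(n+1)^s\le 2^kn^s=O^*(n^s)$.

As in [7], $\omega\ge2$ is a constant such that $m\times m$ matrices over $\mathbf F_2$ can be multiplied in $O(m^\omega)$ operations; one may take $\omega<2.376$ [4]. We quote two standard results, which the earlier proofs also use.

- **Hoeffding's inequality** [5]. The average of $m$ independent copies of a random variable in $[-1,1]$ differs from its expectation by $\epsilon$ or more with probability at most $2e^{-m\epsilon^2/2}$.
- **Fast elimination** [6]. Given a linear system over $\mathbf F_2$ with at most $m$ equations and at most $m$ unknowns, one can find a solution, or report that none exists, in time $m^\omega\,\mathrm{polylog}(m)$. The same holds over any fixed finite field, with the corresponding $\omega$.

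### 2.1 Boolean functions as polynomials over $\mathbf F_2$

For $M\subseteq[n]$ let $x_M=\prod_{i\in M}x_i$, with $x_\emptyset=1$. These $2^n$ functions span all functions $g:\{0,1\}^n\to\mathbf F_2$, because the indicator of a point is a product of factors $x_i$ and $1-x_i$. Hence they form a basis.

We call $M$ a *monomial of $g$* if $x_M$ has nonzero coefficient in the expansion of $g$. It is *maximal* if no other monomial of $g$ contains it. Since $f$ can be expanded in its relevant variables alone, its monomials are subsets of $R$.

**Fact 1** *Let $M$ be a maximal monomial of $g$. However the variables outside $M$ are fixed, $g$ equals $1$ on an odd number of the $2^{|M|}$ remaining inputs.*

**Proof:** Sum the expansion of $g$ over these inputs, modulo 2. The term $x_M$ contributes 1. Every other term omits some variable of $M$, so its values cancel in pairs. $\square$

## 3 Learning tools

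This section gives the two steps of the algorithm. Both are routine adaptations of the tools in [7].

### 3.1 Finding variables from correlations

**Definition 2** *For $i\in[n]$ and $S\subseteq[n]\setminus\{i\}$, define the real number*
$$\Delta(i,S)=\mathrm E\big[f(x)\,x_S\,(2x_i-1)\big].$$
*The index $i$ is* $t$-visible *if $|\Delta(i,S)|\ge2^{-k}$ for some such $S$ with $|S|\le t$.*

**Proposition 3** *Let $0\le t\le k$. In time $O^*(n^t)$ we can find, with confidence $1-\delta$, a set $J\subseteq R$ containing every $t$-visible index.*

**Proof:** There are $T=O^*(n^t)$ pairs $(i,S)$ with $i\notin S$ and $|S|\le t$. Estimate each $\Delta(i,S)$ by averaging over $\lceil 8\cdot4^k\ln(2T/\delta)\rceil$ examples, in total time $O^*(n^t)$. Put $i$ in $J$ if one of its estimates has absolute value at least $2^{-k-1}$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all errors are less than $2^{-k-1}$. Then $J$ contains every $t$-visible index. If $i\notin R$, the mean-zero sign $2x_i-1$ is independent of $f(x)x_S$, so every $\Delta(i,S)$ is zero and $i\notin J$. $\square$

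### 3.2 Finding coefficients from linear equations

**Proposition 4** *Suppose we are given a family $\mathcal M$ of $N$ subsets of $[n]$, each of size at most $k$, which includes every monomial of $f$. Then in time $O^*(N^\omega)$ we can find the expansion of $f$ with confidence $1-\delta$.*

**Proof:** Draw $m=\lceil2^k(N+\ln(1/\delta))\rceil$ examples. Each gives an equation
$$\sum_{M\in\mathcal M}c_M\,x_M=f(x)$$
over $\mathbf F_2$ in the unknowns $c_M$. Writing down and solving this system takes time $O^*(N^\omega)$. The coefficients of $f$ are a solution.

Any other choice of coefficients gives a polynomial $h$ such that $f-h$ is nonzero. So $f-h$ has a maximal monomial, of size at most $k$. An odd number is at least 1, so Fact 1 gives $\Pr[h(x)\ne f(x)]\ge2^{-k}$. The probability that some such $h$ satisfies all the equations is therefore at most $2^N(1-2^{-k})^m\le\delta$. $\square$

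## 4 Learning juntas via a structural property of monomials

It remains to supply a small family $\mathcal M$. The next theorem says that the longer a monomial is, the cheaper it is to find its variables.

**Theorem 5** *If $M$ is a monomial of the $k$-junta $f$, then every $i\in M$ is $(k-|M|)$-visible.*

**Proof:** Passing to a larger monomial only strengthens the claim, so assume $M$ is maximal. Let $S=R\setminus M$. Then $i\notin S$ and $|S|\le k-|M|$. Viewing $f$ as a function on $\{0,1\}^R$, we have
$$\Delta(i,S)=2^{-|R|}\sum_{\substack{x\in\{0,1\}^R\\ x_S=1,\ f(x)=1}}(2x_i-1).$$
The condition $x_S=1$ fixes exactly the variables outside $M$, so by Fact 1 the sum has an odd number of terms. Each term is $\pm1$. Hence the sum is a nonzero integer, and $|\Delta(i,S)|\ge2^{-k}$. $\square$

The main theorem follows by running each tool once.

**Theorem 6** (Mossel, O'Donnell and Servedio [7]) *There is an algorithm which exactly learns any $k$-junta on $n$ bits from uniform random examples, with confidence $1-\delta$, in time $n^{\frac{\omega}{\omega+1}k}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$.*

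**Proof:** Let $d=k/(\omega+1)$. Run the following steps on independent examples, each with confidence $1-\delta/2$.

1. Find $J$ using Proposition 3 with $t=k-d$. Give up if $|J|>k$.
2. Apply Proposition 4 to $\mathcal M=\{M\subseteq[n] : |M|\le d\ \text{ or }\ M\subseteq J\}$ and output the result.

Suppose Step 1 succeeds. Then $J\subseteq R$, so $|J|\le k$ and all sets in $\mathcal M$ have size at most $k$. By Theorem 5, every monomial of $f$ of size greater than $d$ is contained in $J$. Thus $\mathcal M$ includes all monomials of $f$, and Step 2 returns the expansion of $f$. The total failure probability is at most $\delta$.

Step 1 takes time $O^*(n^{k-d})$. Since $|\mathcal M|\le2^kn^d+2^k$, Step 2 takes time $O^*(n^{\omega d})$. Both exponents equal $\frac{\omega}{\omega+1}k$. $\square$

The output is easily put in the form used in [7]: $R$ is the union of the monomials, and at most $2^k$ evaluations give the truth table.

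## 5 A variant: biased examples

The conclusion of [7] asks what can be done under a fixed nonuniform product distribution. Arpe and Mossel [1] show that, for each $k$, the $p$-biased problem is easy for all but finitely many $p$, but the exceptional set depends on $k$. Counting modulo another prime gives the bound of Theorem 6 for every fixed rational $p\in(0,1)$ and all $k$. To see this, write $p$ in lowest terms and apply the following theorem.

**Theorem 7** *Fix an integer $b\ge2$ and a prime $q$ dividing $b$. Suppose the bits of each example are independent with $\Pr[x_i=1]=a_i/b$, where the $a_i$ are known integers, $0<a_i<b$, and $q\nmid a_i$. Then $k$-juntas can be exactly learned with confidence $1-\delta$ in time $n^{\frac{\omega}{\omega+1}k}\cdot\mathrm{poly}(b^k,n,\log(1/\delta))$, where $\omega$ now refers to $\mathbf F_q$.*

**Proof:** Expand functions on $\{0,1\}^n$ in the basis $x_M$ over $\mathbf F_q$. Let $M$ be a maximal monomial of $g$, with coefficient $c$. For $y\in\{0,1\}^M$, let $w(y)$ be the integer $b^{|M|}\Pr[x|_M=y]$. In place of Fact 1, for every setting $z$ of the other variables we have
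$$\sum_y w(y)\,g(y,z)\equiv c\prod_{j\in M}a_j\not\equiv0\pmod q.\tag{1}$$
Indeed, a term of $g$ omitting some $j\in M$ contributes a multiple of $a_j+(b-a_j)=b$.

By (1), a nonzero polynomial of degree at most $k$ is nonzero with probability at least $b^{-k}$. So the proof of Proposition 4 works over $\mathbf F_q$ with $m=\lceil b^k(N\ln q+\ln(1/\delta))\rceil$.

Now set $\Delta(i,S)=\mathrm E[f(x)\,x_S\,(bx_i-a_i)]$, and define visibility with threshold $b^{-k}$. The quantity being averaged lies in $[-b,b]$ and has mean zero when $i\notin R$. So the proof of Proposition 3 works with cutoff $b^{-k}/2$ and $\lceil8b^{2k+2}\ln(2T/\delta)\rceil$ examples.

Finally, let $M$ be a maximal monomial of $f$, let $i\in M$, and let $S=R\setminus M$. Writing $\mathbf 1$ for the all-ones setting of the variables outside $M$,
$$b^{|R|}\Delta(i,S)=\Big(\prod_{j\in S}a_j\Big)\sum_y w(y)\,f(y,\mathbf 1)\,(by_i-a_i).$$
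Since $by_i-a_i\equiv-a_i\pmod q$, equation (1) shows that this integer is not divisible by $q$. Hence $|\Delta(i,S)|\ge b^{-k}$, which gives Theorem 5 in this setting. The proof of Theorem 6 now applies unchanged. $\square$

## 6 Conclusion

The exponent $\frac{\omega}{\omega+1}k$ reflects a tradeoff that holds one monomial at a time. Monomials of size greater than $d$ can be located by counting in time about $n^{k-d}$, and the rest can be recovered by elimination in time about $n^{\omega d}$. The elimination step ignores the fact that its solution has at most $2^k$ nonzero entries.

**Question:** *Can this sparsity be used to carry out Step 2 in time $O^*(n^{2d})$?*

A positive answer, with $d=k/3$, would give a two-step algorithm running in time $O^*(n^{2k/3})$.
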